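# MINIMAX ESTIMATION OF ALL ROWS OF A PRECISION MATRIX WITH HIDDEN FACTORS

Claude

*Autonomous unpublished manuscript*

KEYWORDS: Precision matrix, weak factors, signal-to-noise ratio, minimax rate, instrumental variables.

## 1. INTRODUCTION

In this paper we determine how accurately all rows of a dense precision matrix can be estimated at once, when $p$ outcomes, observed $n$ times, are driven by $K$ hidden factors. The model and the loss are those of Caner, Capponi, Stojnic and Dinh (CCSD from now on). Let $\xi$ be their signal-to-noise ratio and $a_j$ the loading vector of outcome $j$. Their Theorem 2 bounds the largest $l_2$ row error of a class of linear estimators by a rate that is at least of order

$$K^{3/2}\sqrt{\frac{p\log p}{n\xi}}+\sqrt K\max_j\|a_j\|+\frac{K^{3/2}}{\sqrt n}+K\sqrt{\frac{\log p}{n}}.\tag{1}$$

The same is true of Theorem 3 in the revised version, Caner et al. (2026). These bounds give consistency only if $\xi\gg p\log p/n$ and all loadings tend to zero.

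We prove that for fixed $K$ and bounded loadings the minimax rate for this loss is

$$\min\left\{1,\ \sqrt{\frac{\log p}{n}}+\min\Big(\frac{\gamma}{\xi},\frac1{\sqrt\xi}\Big)+\sqrt{\frac{\log p}{n}}\,\frac\gamma\xi+\frac1{\sqrt n}\Big(\frac\gamma\xi\Big)^{2K}\right\},\qquad \gamma:=\sqrt{\frac pn}.\tag{2}$$

Our results go beyond CCSD in four ways. First, (2) is both an upper and a lower bound, with no logarithmic gap, from bounded signals up to pervasive ones. The loadings need not vanish, and the factors may have very different strengths. Second, we find the exact price of uniformity over rows: $\sqrt{\log p}$ multiplies $\gamma/\xi$, but not $(\gamma/\xi)^{2K}$. Third, we show how the error is distributed across rows. The last term of (2) affects at most $2K$ rows, and $(\gamma/\xi)^{2K}$ bounds the *product* of their error inflations. For every divisor $s$ of $K$, the minimax rate of the $s$-th worst row is (2) with exponent $2K/s$. Fourth, under a signal condition we obtain the minimax rate with up to $\sqrt{n\log p}$ factors.

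Among other earlier results, Fan et al. (2013) obtain the spectral norm rate $\sqrt{\log p/n}+p^{-1/2}$ when $\xi\asymp p$. In that case (2) is $\sqrt{\log p/n}$. Zhang et al. (2026) give simultaneous inference for loadings, also with pervasive factors. Fan et al. (2024) give row-wise theory for principal components when $\xi$ exceeds $\max(1,p/n)$ by a logarithmic factor. These three papers allow correlated errors, which we exclude, as CCSD do. Bing et al. (2021) study prediction in one factor regression. Cai et al. (2021) and Zhang et al. (2022) estimate singular subspaces under heteroskedastic noise, which for the factors requires $\xi\gtrsim\gamma$. Zhu (2019) gives lower bounds for an entry of the common component. We know of no earlier matching bounds for the row-wise loss in this model.

Several ingredients are borrowed. Our last estimation step is probabilistic PCA (Tipping and Bishop, 1999) after noise whitening (Leeb and Romanov, 2021). Recovering an error variance from two disjoint groups of outcomes goes back to Anderson and Rubin (1956) and Madansky (1964). We use the penalized form of the $k$-class estimator (Jakobsen and Peters, 2022), with sample-split instruments as in Anatolyev and Mikusheva (2022). The instruments come from Krylov spaces, as in partial least squares (Helland, 1988), and are related to the moment statistics of Kong and Valiant (2018). We also use the barycentric spanners of Awerbuch and Kleinberg (2008), and Lemma A.3 is modeled on the Szegő–Kolmogorov prediction formula. The lower bounds use moment matching (Wu and Yang, 2020), Gaussian bidiagonalization (Dumitriu and Edelman, 2002) and the conditional second moment method (Perry et al., 2018).

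We end with notation. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a matrix $M$, $M^+$ is the Moore–Penrose inverse, $P_M$ the projector on its range, and $\lambda_k(M)$ its $k$-th largest eigenvalue. The coordinate vectors are $e_j$. On $\mathbb R^m$, $\langle x,z\rangle_m:=x'z/m$, with norm $\|\cdot\|_m$. We write $a\lesssim b$ for $a\le Cb$.

## 2. POSSIBLE EXAMPLES

Row errors control two common uses of a precision matrix $\Theta$. Mean-variance portfolio weights are proportional to $\Theta\mu$, and each coordinate of $(\hat\Theta-\Theta)\mu$ is at most the corresponding row error times $\|\mu\|$. In a network, row $j$ collects all partial links of node $j$. The $s$-th largest row error therefore tells us how many assets, or nodes, can be badly estimated.

## 3. MODEL

We observe $y_t=Af_t+u_t$ for $t=1,\dots,n$, or in matrix form

$$Y=FA'+U,$$

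where $A$ is $p\times K$ with rows $a_j'$. The factor covariance is absorbed in $A$. We take the means to be zero, since the differences $(y_{2t}-y_{2t-1})/\sqrt2$ remove them and preserve the other assumptions. Let $A_{-j}$ be $A$ without row $j$.

### 3.1. Assumptions

Fix $\Gamma\ge2$, and let $\rho,\xi\ge1$.

**ASSUMPTION 1.** *The pairs $(f_t,u_t)$ are iid with mean zero, $\mathbb Ef_tf_t'=I_K$, and $f_t,u_{1t},\dots,u_{pt}$ are mutually independent.*

**ASSUMPTION 2.** *We have $\sigma_j^2:=\mathbb Eu_{jt}^2\ge1/\Gamma$. Also $\mathbb Ee^{xu_{jt}}\le e^{\Gamma x^2/2}$ and $\mathbb Ee^{z'f_t}\le e^{\Gamma\|z\|^2/2}$ for all $x$ and $z$.*

**ASSUMPTION 3.** *For all $j$, $\|a_j\|^2\le\rho$ and $\lambda_K(A_{-j}'A_{-j})\ge\xi$.*

Call this class $\mathcal P(K,\rho,\xi)$. Put $D:=\mathrm{diag}(\sigma_j^2)$, $\Sigma:=AA'+D$, $\Theta:=\Sigma^{-1}$ and $S:=Y'Y/n$. Assumptions 1 and 2 of CCSD also make $D$ diagonal, with entries bounded above and below. Their ratio $\bar\xi$ is thus of the order of the largest admissible $\xi$.

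Let $L_s(\hat\Theta)$ be the $s$-th largest of the row errors $\|\hat\Theta_j-\Theta_j\|$. The loss of CCSD is $L_1$. Define

$$\varepsilon:=\sqrt{\log p/n},\qquad g:=1+\gamma,\qquad \phi:=\min(\gamma/\xi,\ \xi^{-1/2}),$$

$$\psi(k):=\min\{1,\ \varepsilon+\phi+\varepsilon\gamma/\xi+n^{-1/2}(\gamma/\xi)^k\}.$$

Then (2) is $\psi(2K)$.

## 4. THE ESTIMATORS

We begin with a form of Lemma 1 of CCSD.

**LEMMA 1.** *Under Assumptions 1–3, $w:=\Theta e_j$ satisfies*

$$\|A'w\|\lesssim\sqrt\rho/\xi,\qquad \|AA'w\|+\|w-\sigma_j^{-2}e_j\|\lesssim\sqrt{\rho/\xi}.$$

All variance estimates below are truncated to $[1/\Gamma,\Gamma]$, and are set to one if undefined. The tuning constants $C_1,C_2,C_3$ are chosen large enough in the proofs. They do not depend on $n$, $p$ or $\xi$.

### 4.1. From Variances to Rows

Given $\hat D=\mathrm{diag}(\hat\sigma_j^2)$, let $\Omega:=\hat D^{-1/2}$, and let $(\hat\lambda_k,\hat v_k)$ be the eigenpairs of $\Omega S\Omega$. Set

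$$\hat\Theta:=\Omega\Big[I_p-\sum_{k:\ \hat\lambda_k>C_1g^2}(1-\hat\lambda_k^{-1})\hat v_k\hat v_k'\Big]\Omega.\tag{3}$$

This matrix is symmetric and positive definite, with norm at most $\Gamma$.

### 4.2. Instrumental Variables

The procedure $\mathrm{IV}(J,\ell)$ estimates $\sigma_j^2$ for all $j$ in a set $J$, using depth $\ell\ge0$.

Give each outcome an independent uniform label in $\{1,2\}$, drawn once. Let $B_b$ be the outcomes outside $J$ with label $b$, let $E_b$ be the coordinate projection on $B_b$, and write $b':=3-b$. Split the sample into folds $Y^{(0)},\dots,Y^{(\ell+1)}$ of size $m:=\lfloor n/(\ell+2)\rfloor$, with second moment matrices $S^{(l)}$.

Let $\mathcal V_b\subset\mathbb R^p$ be spanned by the $K$ leading right singular vectors of the columns $B_b$ of $Y^{(0)}$, padded with zeros. Define

$$\mathcal W_b^0:=\mathcal V_b,\qquad \mathcal W_b^l:=\mathcal V_b+E_bS^{(l)}\big(\mathcal W_{b'}^{l-1}+\mathrm{span}\{e_i:i\in J\}\big).$$

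For $j\in J$, put $J_{1j}:=\{i\in J:i<j\}$ and $J_{2j}:=\{i\in J:i>j\}$. Let $P_b$ project on

$$\mathcal Z_b:=Y^{(\ell+1)}\big(\mathcal W_b^\ell+\mathrm{span}\{e_i:i\in J_{bj}\}\big).$$

Let $\hat r_b$ minimize

$$Q_b(r)^2:=\|r\|_m^2+n\|P_{b'}r\|_m^2\quad\text{over } r\in Y^{(\ell+1)}e_j+\mathcal Z_b,\tag{4}$$

and set $\hat\sigma_j^2:=\langle\hat r_1,\hat r_2\rangle_m$.

### 4.3. Screening

Most outcomes can be hedged against the factors with only $K$ other outcomes. A *candidate* for $j$ is a vector $v=e_j-\sum_{i\in I}c_ie_i$, where $j\notin I$, $|I|=K$ and $c_i\in n^{-1}\mathbb Z\cap[-1,1]$.

Let $Y_o$ be $Y$ without the columns $I\cup\{j\}$. Let $G:=Y_oY_o'/n-\hat tI_n$, where $\hat t$ is the average of the $n-K$ smallest eigenvalues of $Y_oY_o'/n$. Accept the candidate if some $x\in\mathbb R^n$ satisfies

$$\|x-Yv\|_n\le C_2\varepsilon,\qquad \langle x,Gx\rangle_n\le C_3\varepsilon g.\tag{5}$$

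If $j$ has accepted candidates $v_1,v_2$ with disjoint sets $I$, set $\hat\sigma_j^2:=v_1'Sv_2$ for any such pair. Let $\hat J$ be the set of remaining outcomes, and apply $\mathrm{IV}(\hat J,2K)$ to them. The *screened estimator* is (3) with these variances.

## 5. UPPER BOUND ON THE $l_2$ ERROR OF A ROW

Fix $\eta\in(0,1)$. Write $\delta_j:=|\hat\sigma_j^2-\sigma_j^2|$ and $\bar\delta:=\max_j\delta_j$.

**THEOREM 1.** *There are $c,C>0$, depending only on $\Gamma$ and $\eta$, with the following property. Under Assumptions 1–3, if $K+\log p\le cn$ and $\xi\ge C$, then with probability at least $1-\eta$,*

$$\|\hat\Theta_j-\Theta_j\|\le C\big(\varepsilon+\sqrt\rho\,\phi+\delta_j+\bar\delta\sqrt{\rho/\xi}\big)$$

*simultaneously for all $j$ and all diagonal $\hat D$ with diagonal entries in $[1/\Gamma,\Gamma]$.*

Remarks. 1. Since the bound is uniform in $\hat D$, the variances may be estimated from the same data.

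2. A bad variance estimate affects the other rows only after multiplication by $\sqrt{\rho/\xi}$.

## 6. UNIFORM RATES AND THEIR OPTIMALITY

Here is our main result.

**THEOREM 2.** *There are $c,C>0$, depending only on $K,\rho,\Gamma,\eta$, with the following property. Let Assumptions 1–3 hold with $\log p\le cn$ and $\xi\ge C$. There is a set $J^*$ of $2K$ rows, determined by $A$, such that with probability at least $1-\eta$ the screened estimator satisfies*

$$\|\hat\Theta_j-\Theta_j\|\le C\Big(\varepsilon+\phi+\frac{\varepsilon\gamma}\xi+\frac{\kappa_j}{\sqrt n}\Big)\quad\text{for all } j.$$

*Here the random numbers $\kappa_j\ge1$ equal one outside $J^*$, and*

$$\prod_{j=1}^p\kappa_j\le C\max(1,\gamma/\xi)^{2K}.$$

*In particular, $L_s(\hat\Theta)\lesssim\psi(2K/s)$ for every $s$.*

The lower bounds hold for all estimators, including randomized ones, and use only Gaussian models.

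**THEOREM 3.** *(i) There is an absolute $c>0$ such that, if $\log p\le n$ and $\rho\le\xi\le c\rho p/K$, then*

$$\inf_{\hat\Theta}\sup_{\mathcal P(K,\rho,\xi)}\mathbb P\big\{L_1(\hat\Theta)\ge c(\varepsilon+\sqrt\rho\,\phi)\big\}\ge1/4.$$

*(ii) There is $c=c(K)>0$ such that, if $\log p\le cn$, $1\le\xi\le cp$ and $1\le s\le K$, then*

$$\inf_{\hat\Theta}\sup_{\mathcal P(K,1,\xi)}\mathbb P\big\{L_s(\hat\Theta)\ge c\,\psi(2\lfloor K/s\rfloor)\big\}\ge4^{-s}.$$

**COROLLARY 1.** *Fix $K$ and $\rho$, and let $\log p\le cn$ and $1\le\xi\le cp$.*

*(i) For every divisor $s$ of $K$, the minimax rate in probability for $L_s$ is $\psi(2K/s)$. For $s=1$ this is (2).*

*(ii) Let $\log p=o(n)$ and $\liminf p/n>0$. An estimator with $L_1\to0$ in probability, uniformly over the class, exists if and only if*

$$\xi\gg\max\Big\{1,\ \frac{\sqrt{p\log p}}n,\ \sqrt{\frac pn}\,n^{-1/(4K)}\Big\}.$$

Remarks. 1. When $p\asymp n$, the rate is $\varepsilon+1/\xi$. The bound (1) is then at least of order $\varepsilon+\sqrt{\log p/\xi}+\max_j\|a_j\|$.

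2. When $p=n^2$, (1) requires $\xi\gg n\log n$ and vanishing loadings. In fact all rows can be estimated consistently exactly when $\xi\gg n^{1/2-1/(4K)}$. All but $2K$ of them can be estimated as soon as $\xi\gg\sqrt{\log n}$.

3. For $s$ not dividing $K$ we do not claim matching bounds.

4. The upper bounds concern our estimators, which use $K$, and not the linear class of CCSD. Screening examines $(np)^{O(K)}$ candidates, so it is mainly of theoretical interest.

### 6.1. A Growing Number of Factors

For stronger signals no screening is needed, and the estimator uses only singular value decompositions and least squares.

**THEOREM 4.** *Estimate each $\sigma_j^2$ by $\mathrm{IV}(\{j\},0)$ and use (3). There are $c,C>0$, depending only on $\Gamma$ and $\eta$, with the following property. Under Assumptions 1–3, if $K+\log p\le cn$ and $\xi\ge C(\rho\log(2K)+\sqrt\rho\,\gamma)$, then with probability at least $1-\eta$,*

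$$L_1(\hat\Theta)\le C\big(\varepsilon+\sqrt\rho\,\phi+K/n\big).$$

Remarks. 1. In the range of Theorem 3(i), this rate is minimax whenever $K\le\sqrt{n\log p}$.

2. In the notation of CCSD, $r_{w1},r_{w2}\gtrsim\sqrt{K/\xi}$ and $d_{2n}=\max_j\|A_{-j}a_j\|\ge\sqrt\xi\max_j\|a_j\|$. This gives (1). Their Assumption 5 therefore lets us take $\rho=1$, and it forces $\xi\gg K^3\gamma^2\log p$. If $\xi$ exceeds a large multiple of $\log(2K)$, Theorem 4 applies, and each of its terms is bounded by a term of (1). Otherwise $\gamma\to0$, and $S^{-1}$ has error $O_p(\gamma)$, which is bounded by the first term of (1). So we cover every regime of their Theorem 2.

## APPENDIX A: PROOFS OF THE UPPER BOUNDS

We use three standard facts. The first two follow from Bernstein's inequality and a net argument (Vershynin, 2018, Sections 2.8 and 4.4). Each of them holds with probability at least $1-2e^{-u}$.

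**(F1)** Let $(x_t,z_t)\in\mathbb R^d\times\mathbb R^{d'}$, $t\le N$, be independent pairs with bounded sub-Gaussian norms. With $k:=d+d'+u$,
$$\Big\|\sum_t(x_tz_t'-\mathbb Ex_tz_t')\Big\|\lesssim\sqrt{Nk}+k.$$

**(F2)** If $x$ has bounded sub-Gaussian norm and $P$ is an independent projector of rank $d$, then $\|Px\|^2\lesssim d+u$.

**(F3)** (Tropp, 2012, Theorem 1.1.) Consider a sum of independent positive semidefinite $K\times K$ matrices of norm at most $\rho$, with mean $\succeq\mu I$. It is $\succeq\mu I/2$ with probability at least $1-Ke^{-\mu/(8\rho)}$.

By Assumption 2, $v'y_t$ has sub-Gaussian norm $\lesssim(v'\Sigma v)^{1/2}$. For union bounds we take $u$ to be a large multiple of $\log p$. Constants are chosen so that the failure probabilities sum to at most $\eta$.

In Theorems 2 and 4, (F3) shows that each label carries signal at least $\xi/4$. Let $A_b:=E_bA$. Removing $J$ costs at most $|J|\rho$, so for all sets $J$ used below we may condition on labels for which

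$$H_b:=A_b'A_b\succeq(\xi/8)I\succeq I.\tag{A.1}$$

**Proof of Lemma 1.** Let $H:=A'D^{-1}A\succeq(\xi/\Gamma)I$. The Woodbury formula gives

$$\sigma_j^2w=e_j-D^{-1}A(I+H)^{-1}a_j,\qquad \sigma_j^2A'w=(I+H)^{-1}a_j.$$

Now use $\|A(I+H)^{-1}\|^2\le\Gamma\|H(I+H)^{-2}\|\le\Gamma^2/\xi$. **Q.E.D.**

**Proof of Theorem 1.**

*Step 1.* Let $S_F:=F'F/n$. By (F1), we may assume

$$\|S_F-I\|\le1/2,\qquad\|U\|\lesssim\sqrt n\,g,\qquad\|U'F/n\|\lesssim\gamma,$$

and $\|U'U/n-D\|\lesssim\gamma$ if $p\le n$. We may also assume, for every $w=\Theta e_j$,

$$\|F'Yw/n-A'w\|\lesssim\sqrt{(K+\log p)/n},\qquad\|U'Yw/n-Dw\|\lesssim\gamma.\tag{A.2}$$

For $p>n$, the bounds of order $\gamma$ follow from the bound on $\|U\|$ and from $\|Yw\|_n\lesssim1$. The rest of the proof is deterministic.

*Step 2.* Put $S^\circ:=\Omega S\Omega$, $A^\circ:=\Omega A$ and $\Delta:=\Omega D\Omega-I$. Let $P$ project on the eigenvectors retained in (3), and set $P_\perp:=I-P$ and $T:=(PS^\circ)^+$. We have

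$$S^\circ=\tilde AS_F\tilde A'+N,\qquad \tilde A:=\Omega\big(A+U'F(F'F)^{-1}\big),\qquad N:=\Omega U'(I-P_F)U\Omega/n.$$

Here $\|\tilde A-A^\circ\|\lesssim\gamma$ and $\tilde A\tilde A'\preceq2S^\circ$. For large $C_1$, $\|N\|\le C_1g^2$, so $P$ has rank at most $K$. Also $\lambda_K(S^\circ)^{1/2}\ge c\sqrt\xi-C\gamma$. Every retained eigenvalue is therefore $\gtrsim\xi+g^2$. Since $\|T\tilde A\|^2\le2\|T\|$, we obtain

$$\|T\|+\|TA^\circ\|^2\lesssim(\xi+g^2)^{-1}.\tag{A.3}$$

Next we show

$$\|P_\perp A^\circ\|\lesssim\gamma+\bar\delta.\tag{A.4}$$

If $\gamma\ge1$, this follows from $\|P_\perp\tilde A\|^2\le2C_1g^2$. If $\gamma<1$, then $\xi\ge C$ ensures that $P$ has rank $K$ and that $\tilde A'\tilde A\succeq I$. Weyl's inequality gives $\|P_\perp(S^\circ-I)\|\le\|N-I\|\lesssim\gamma+\bar\delta$. Hence $\|P_\perp\tilde AS_F\tilde A'\|\lesssim\gamma+\bar\delta$. Right multiplication by $\tilde A(\tilde A'\tilde A)^{-1}S_F^{-1}$ yields (A.4).

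*Step 3.* We have $\hat\Theta=\Omega(P_\perp+T)\Omega$ and $(P_\perp+T)^{-1}=P_\perp+PS^\circ$. Substituting in $\Theta-\hat\Theta=\hat\Theta(\hat\Theta^{-1}-\Sigma)\Theta$ gives the identity

$$\Omega^{-1}(\Theta-\hat\Theta)e_j=T\Omega(S-\Sigma)w-P_\perp A^\circ A'w-P_\perp\Delta\Omega^{-1}w.$$

Since $(S-\Sigma)w=A(F'Yw/n-A'w)+(U'Yw/n-Dw)$, (A.2) and (A.3) bound the first term by a constant times

$$\sqrt{\frac{K+\log p}{n(\xi+g^2)}}+\frac\gamma{\xi+g^2}\lesssim\varepsilon+\sqrt\rho\,\phi.$$

Here we used $K\xi\le\mathrm{tr}(A'A)\le p\rho$. By Lemma 1 and (A.4), the second term is $\lesssim\sqrt\rho\min\{\xi^{-1/2},(\gamma+\bar\delta)/\xi\}$. By Lemma 1, the third is $\lesssim\delta_j+\bar\delta\sqrt{\rho/\xi}$. **Q.E.D.**

The next lemma says that principal components remove the part of the signal above level $g$, with no eigenvalue gap. In this lemma $Y,A,U,D$ refer to a fixed subset of outcomes and to $m\asymp n$ observations.

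**LEMMA A.1.** *Let $H:=A'A\succeq I$ and $K\le cn$. Put $\tilde F:=YAH^{-1}$ and $\Xi:=UU'-\mathrm{tr}(D)I-UP_AU'$. With probability at least $1-Ce^{-cn}$:*

*(i) $YY'=\tilde FH\tilde F'+\mathrm{tr}(D)I+\Xi$, where $\|\Xi\|\lesssim ng$ and all singular values of $\tilde F$ are of order $\sqrt n$.*

*(ii) There is a matrix $R$ with $\max(\|R\|,\|A'R\|)\le C_*g$ such that the columns of $A-R$ lie in the span of the $K$ leading right singular vectors of $Y$.*

**Proof.** Write $Y=\tilde FA'+U_\perp$ with $U_\perp:=U(I-P_A)$. This gives the identity in (i). Applying (F1) to the columns of $U$ gives $\|UU'-\mathrm{tr}(D)I\|\lesssim\sqrt{np}+n$. Applying it to rows gives $\|UP_A\|^2\lesssim n$. It also gives the claim on $\tilde F$, whose rows have covariance between $I$ and $(1+\Gamma)I$.

Let $Q$ project on the $K$ leading left singular vectors of $Y$. Set $\Phi:=\tilde F(\tilde F'\tilde F)^{-1}$ and

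$$R:=A-Y'Q\Phi=Y'(I-Q)\Phi-U_\perp'\Phi.$$

Since $\|(I-Q)Y\|\le\|U\|\lesssim\sqrt n\,g$, we have $\|R\|\lesssim g$. By Weyl's inequality, $\|(I-Q)(YY'-\mathrm{tr}(D)I)\|\le\|\Xi\|$, and so $\|(I-Q)\tilde FH\tilde F'\|\le2\|\Xi\|$. Finally,

$$A'R=H\tilde F'(I-Q)\Phi=\Phi'\tilde FH\tilde F'(I-Q)\Phi,$$

which has norm at most $2\|\Xi\|\|\Phi\|^2\lesssim g$. **Q.E.D.**

**LEMMA A.2.** *Let $r_1,r_2$ be feasible in (4), and let $q_b:=Q_b(r_b)$. Then*

$$|\langle\hat r_1,\hat r_2\rangle_m-\langle r_1,r_2\rangle_m|\le4q_1q_2/\sqrt n.$$

*If $\|P_{b'}z\|\ge c_0\|z\|$ for all $z\in\mathcal Z_b$ and $b=1,2$, the bound $4q_1q_2/(c_0n)$ also holds.*

**Proof.** Put $d_b:=\hat r_b-r_b\in\mathcal Z_b$. The difference equals $\langle d_1,P_1r_2\rangle_m+\langle P_2\hat r_1,d_2\rangle_m$. Since $Q_b(\hat r_b)\le q_b$, we have $\|d_b\|_m\le2q_b$, and both $\|P_{b'}r_b\|_m$ and $\|P_{b'}\hat r_b\|_m$ are at most $q_b/\sqrt n$. Under the extra condition, $\|d_b\|_m\le2q_b/(c_0\sqrt n)$. **Q.E.D.**

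The following deterministic lemma produces the product bound.

**LEMMA A.3.** *Let $T_b,\Pi_b$, $b=1,2$, be $K\times K$ matrices of norm at most $1/2$, with $T_bT_b'+\Pi_b\Pi_b'\succeq\vartheta^2I$ for some $\vartheta>0$. Let $\alpha$ have columns $\alpha_i\in\mathbb R^K$, $i\in J$, and $\|\alpha\|\le1/2$. Define by concatenation*

$$G_b^0:=\Pi_b,\qquad G_b^l:=[\Pi_b,\ T_bG_{b'}^{l-1},\ T_b\alpha].$$

*There are $\kappa_{bj}\ge1$ with $\prod_{j\in J}\kappa_{1j}\kappa_{2j}\le\vartheta^{-2K}$ such that, for every $b$ and $j$,*

$$\alpha_j=[G_b^{2K},\ (\alpha_i)_{i\in J_{bj}}]\,\beta_{bj}\quad\text{for some }\beta_{bj}\text{ with }\|\beta_{bj}\|\le C_K\kappa_{bj}.$$

**Proof.** *Step 1.* Put

$$\mathsf T:=\begin{pmatrix}0&T_1\\T_2&0\end{pmatrix},\qquad \mathsf P:=\mathrm{diag}(\Pi_1\Pi_1',\Pi_2\Pi_2'),\qquad\mathsf A:=\mathrm{diag}(\alpha\alpha',\alpha\alpha').$$

For $0<t\le1/4$, the series $\sum_{i\ge0}\mathsf T^i(tI+\mathsf P+\mathsf A)(\mathsf T^i)'$ has the form $\mathrm{diag}(M_1,M_2)$, with $0\prec M_b\preceq I$. Moreover,

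$$N_b:=M_b-\alpha\alpha'=tI+\Pi_b\Pi_b'+T_bM_{b'}T_b'.$$

Write $[T_b,\Pi_b]=(T_bT_b'+\Pi_b\Pi_b')^{1/2}O'$ with $O'O=I_K$. By Cauchy interlacing, $\det(O'\mathrm{diag}(M_{b'},I)O)\ge\det M_{b'}$. Hence

$$\det N_b\ge\vartheta^{2K}\det M_{b'}.\tag{A.5}$$

Let $N_{bj}:=N_b+\sum_{i\in J_{bj}}\alpha_i\alpha_i'$ and $\kappa_{bj}^2:=1+\alpha_j'N_{bj}^{-1}\alpha_j$. Add the matrices $\alpha_j\alpha_j'$ to $N_b$ one at a time, in increasing order for $b=1$ and in decreasing order for $b=2$. The matrix determinant lemma gives $\prod_j\kappa_{bj}^2=\det M_b/\det N_b$. Multiplying over $b$ and using (A.5) proves the product bound. Also $\alpha_j\alpha_j'\preceq\kappa_{bj}^2N_{bj}$.

Let $t\to0$ along a sequence on which all $\kappa_{bj}$ converge. Both conclusions persist, now with

$$\mathrm{diag}(N_1,N_2)=\mathsf P+\sum_{i\ge1}\mathsf T^i(\mathsf P+\mathsf A)(\mathsf T^i)'.\tag{A.6}$$

*Step 2.* Stopping (A.6) at $i=2K$ gives the blocks $G_b^{2K}(G_b^{2K})'$. The characteristic polynomial $\chi$ of $\mathsf T$ has its roots in $|z|\le1/2$. The remainder of $z^{i-1}$ modulo $\chi$ is

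$$\frac1{2\pi\sqrt{-1}}\oint_{|\zeta|=3/4}\frac{\zeta^{i-1}}{\chi(\zeta)}\,\frac{\chi(\zeta)-\chi(z)}{\zeta-z}\,d\zeta.$$

By Cayley–Hamilton, $\mathsf T^i=\sum_{k=1}^{2K}c_{ik}\mathsf T^k$ with $|c_{ik}|\le C_K(3/4)^i$. Cauchy–Schwarz then gives $N_b\preceq C_KG_b^{2K}(G_b^{2K})'$. To finish, note that $aa'\preceq k^2GG'$ implies $a=G\beta$ for some $\|\beta\|\le k$. **Q.E.D.**

In the next two lemmas and in the proof of Theorem 2, constants may depend on $K$ and $\rho$. Let $\theta:=\min(1,\xi/\gamma)$.

**LEMMA A.4.** *Under the conditions of Theorem 2, fix $J$ with $|J|\le2K$. With probability at least $1-\eta$, $\mathrm{IV}(J,2K)$ satisfies $\delta_j\lesssim\kappa_j/\sqrt n$ for all $j\in J$, where $\kappa_j\ge1$ and $\prod_{j\in J}\kappa_j\lesssim\theta^{-2K}$.*

**Proof.** *Step 1.* Condition on the labels and on fold 0, with (A.1) and Lemma A.1 holding for both blocks. Let $R_b$ be the matrices from that lemma, padded with zeros. Let $V_b$ be an orthonormal basis of $\mathcal V_b$, and set

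$$T_b:=\frac{A_b'R_b}{2C_*g},\qquad\tilde V_b:=\tfrac12V_b(I+V_b'AA'V_b)^{-1/2},\qquad\Pi_b:=A'\tilde V_b.$$

Both $T_b$ and $\Pi_b$ have norm at most $1/2$. For $z\in\mathbb R^K$ we have $(A_b-R_b)z\in\mathcal V_b$, so

$$\|A_bz\|^2\le2C_*g\|T_b'z\|\|z\|+\|V_b'Az\|\big(\|A_bz\|+C_*g\|z\|\big).$$

Use $2\|V_b'Az\|\|A_bz\|\le\|V_b'Az\|^2+\|A_bz\|^2$ and (A.1) to get

$$\|T_b'z\|+\|V_b'Az\|\gtrsim\min(\xi/g,\sqrt\xi)\|z\|\gtrsim\theta\|z\|.$$

A singular value decomposition shows that $4\|\Pi_b'x\|^2=\min_z\{\|V_b'Az\|^2+\|x-z\|^2\}$. At the minimizer,

$$\|T_b'x\|+\|\Pi_b'x\|\gtrsim\|T_b'z\|+\|V_b'Az\|+\|x-z\|\gtrsim\theta\|x\|.$$

So Lemma A.3 applies with $\vartheta\asymp\theta$ and $\alpha_i:=c_1a_i$, where $c_1:=(8K\rho)^{-1/2}$.

*Step 2.* We find vectors in $\mathcal W_b^l$ whose factor exposures approximate $G_b^l$. For $x$ supported on $B_b$, put

$$\Lambda_bx:=\frac{x-(A_b-R_b)A_b^+x}{2C_*g}=\frac{(I-P_{A_b})x+R_bA_b^+x}{2C_*g}.$$

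Then $\Lambda_bx\in\mathrm{span}(x)+\mathcal V_b$ and $A'\Lambda_bx=T_bA_b^+x$. Define

$$W_b^0:=\tilde V_b,\qquad W_b^l:=\big[\tilde V_b,\ \Lambda_bE_bS^{(l)}W_{b'}^{l-1},\ \Lambda_bE_bS^{(l)}(c_1e_i)_{i\in J}\big].$$

The columns of $W_b^l$ lie in $\mathcal W_b^l$.

Let $v$ be fixed and vanish on $B_b$. In fold $l$,

$$x:=E_bS^{(l)}v=A_bF'Yv/m+E_bU'Yv/m,$$

and $UE_b$ is independent of $Yv$. Therefore

$$\mathbb E\|A_b^+x-A'v\|^2\lesssim v'\Sigma v/n,\qquad\mathbb E\|(I-P_{A_b})x\|^2\lesssim\gamma^2v'\Sigma v.$$

Also $v'\Sigma v\lesssim\|v\|^2+\|A'v\|^2$. The folds are independent, so induction on $l\le2K$ gives

$$\mathbb E\|W_b^l\|_F^2\lesssim1,\qquad\mathbb E\|A'W_b^l-G_b^l\|_F^2\lesssim1/n.$$

By Markov's inequality we may assume these bounds without expectations at $l=2K$. The vectors

$$v_b:=e_j-c_1^{-1}[W_b^{2K},\ (c_1e_i)_{i\in J_{bj}}]\beta_{bj}$$

then satisfy $\|v_b\|\lesssim\kappa_{bj}$ and $\|A'v_b\|\lesssim\kappa_{bj}/\sqrt n$. Their supports meet only at $j$, where both equal one.

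*Step 3.* In the last fold, $r_b:=Yv_b$ is feasible in (4). The projector $P_{b'}$ has bounded rank and is independent of $Uv_b$. Hence $\mathbb EQ_b(r_b)^2\lesssim\kappa_{bj}^2$.

Set $\kappa_j:=\kappa_{1j}\kappa_{2j}$. The variable $\langle r_1,r_2\rangle_m$ has mean $\sigma_j^2+O(\kappa_j/n)$ and variance $O(\kappa_j^2/n)$. Markov's inequality, a union bound over $J$ and Lemma A.2 finish the proof. **Q.E.D.**

**LEMMA A.5.** *Under the conditions of Theorem 2, there is a set $J^*$ of $2K$ rows, determined by $A$, such that with probability at least $1-\eta$, $\hat J\subset J^*$ and $\delta_j\lesssim\varepsilon+\varepsilon\gamma/\xi$ for all $j\notin\hat J$.*

**Proof.** *Step 1.* All bounds in this step hold simultaneously over the at most $p^{K+1}$ sets $I\cup\{j\}$, by a union bound. The remaining outcomes have $H_o\succeq(\xi/2)I$. Lemma A.1(i) gives

$$G=\tilde FH_o\tilde F'/n+\tilde\Xi,\qquad\tilde\Xi:=\Xi/n+(\mathrm{tr}(D_o)/n-\hat t)I.$$

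By interlacing, the sum of the $n-K$ smallest eigenvalues of $\tilde FH_o\tilde F'+\Xi$ is within $K\|\Xi\|$ of $\mathrm{tr}\,\Xi$. By (F1) and (F2), $|\mathrm{tr}\,\Xi|\lesssim\sqrt{np\log p}+n$. Thus $|\hat t-\mathrm{tr}(D_o)/n|\lesssim\varepsilon g$ and $\|\tilde\Xi\|\lesssim g$.

Let $O$ be an orthonormal basis for the span of the $K+1$ deleted columns of $Y$. It is independent of $U_o$. Apply (F1) to the columns of $O'U_o$, and (F2) to $O'U_oP_{A_o}$. This gives $\|O'\Xi O\|\lesssim\sqrt{p\log p}+\log p\lesssim n\varepsilon g$. Together with (F1), we obtain for all candidates

$$|\langle Yv,\tilde\Xi Yv\rangle_n|\lesssim\varepsilon g,\qquad\|Yv\|_n\lesssim1,\qquad\|\tilde F'Yv/n-A'v\|\lesssim\varepsilon.$$

Consequently, whenever $\|x-Yv\|_n\le C_2\varepsilon$,

$$\langle x,Gx\rangle_n=\|H_o^{1/2}\tilde F'x/n\|^2+O(\varepsilon g),\qquad\tilde F'x/n=A'v+O(\varepsilon).\tag{A.7}$$

*Step 2.* By (5) and (A.7), every accepted candidate has $\|A'v\|^2\lesssim\varepsilon^2+\varepsilon g/\xi$. For two candidates with disjoint sets $I$,

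$$v_1'\Sigma v_2=\sigma_j^2+(A'v_1)'(A'v_2).$$

All entries of $S-\Sigma$ are $O(\varepsilon)$ by (F1). This proves the bound on $\delta_j$.

*Step 3.* Suppose $\|A'v\|\le K\sqrt\rho/n$. Then $x:=(I-P_{\tilde F})Yv$ has $\tilde F'x=0$ and $\|x-Yv\|_n\lesssim\varepsilon$. So $v$ is accepted if first $C_2$, and then $C_3$, is large enough.

Choose a set $I_1$ of $K$ rows of $A$ with the largest absolute determinant. Choose $I_2$ in the same way among the other rows, which have rank $K$ since $\xi>K\rho$. Let $J^*:=I_1\cup I_2$. For $j\notin J^*$ and each $b$, Cramer's rule writes $a_j$ as a combination of the rows in $I_b$ with coefficients in $[-1,1]$. Rounding these coefficients gives two accepted candidates with disjoint sets. **Q.E.D.**

**Proof of Theorem 2.** Apply Lemma A.5, and apply Lemma A.4 to each of the $4^K$ subsets of $J^*$, with suitably smaller failure probabilities. On the resulting event,

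$$\delta_j\lesssim\varepsilon+\varepsilon\gamma/\xi+\kappa_j/\sqrt n\quad\text{for all } j,$$

where $\kappa_j:=1$ outside $\hat J$. Insert this in Theorem 1. If $\xi\le\gamma^2$, then $\bar\delta/\sqrt\xi\le\Gamma\phi$. If $\xi>\gamma^2$, then $\gamma/\xi\le1$ and $\bar\delta\lesssim\varepsilon$. This proves the row bounds.

The $s$-th largest $\kappa_j$ is at most $(\prod_j\kappa_j)^{1/s}$, and every row error is at most $2\Gamma$. The bound on $L_s$ follows. **Q.E.D.**

**Proof of Corollary 1.** For $\xi\ge C$, combine Theorems 2 and 3(ii). For $\xi<C$ we have $\psi(k)\gtrsim\min(1,\gamma)$. In that case use $S^{-1}$ if $p\le cn$, and $I_p$ otherwise. Applying (F1) to $\Sigma^{-1/2}y_t$ shows that the error is $\lesssim\min(1,\gamma)$.

The condition in (ii) is equivalent to $\psi(2K)\to0$. For sufficiency, let $\eta\to0$ slowly. **Q.E.D.**

**Proof of Theorem 4.** Lemma A.1 holds for all $2p$ blocks by a union bound. By (A.1) and the signal condition, $\|A_b'R_bH_b^{-1}\|\le1/2$. Hence

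$$W_b:=(A_b-R_b)H_b^{-1}(I-A_b'R_bH_b^{-1})^{-1}$$

satisfies $A'W_b=I$ and $\|W_b\|\lesssim\xi^{-1/2}+g/\xi\lesssim\rho^{-1/2}$. Its columns span $\mathcal V_b$.

In the last fold, $\mathcal Z_b$ is the range of $Z_b:=F+UW_b$. By (F1), $\|Z_1'Z_2/m-I\|\le1/2$ and $\|Z_b\|\lesssim\sqrt m$. Therefore

$$\|P_{b'}Z_b\beta\|\ge\|Z_{b'}'Z_b\beta\|/\|Z_{b'}\|\gtrsim\|Z_b\beta\|.$$

The feasible residual $r_b:=Y(e_j-W_ba_j)=U(e_j-W_ba_j)$ has bounded sub-Gaussian norm and is independent of $P_{b'}$. By (F1) and (F2), uniformly in $j$,

$$Q_b(r_b)^2\lesssim K+\log p,\qquad|\langle r_1,r_2\rangle_m-\sigma_j^2|\lesssim\varepsilon.$$

The second part of Lemma A.2 gives $\bar\delta\lesssim\varepsilon+K/n$. Since $\rho\le\xi$, Theorem 1 finishes the proof. **Q.E.D.**

## APPENDIX B: PROOFS OF THE LOWER BOUNDS

Auxiliary notation is local to this appendix. A *standard* matrix has iid $N(0,1)$ entries, and TV is total variation distance.

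**LEMMA B.1.** *For each $K$ and $\beta>0$ there is $c>0$ with the following property. Let $x_1,\dots,x_h\in\mathbb R^N$, $Z\in\mathbb R^{N\times K}$, $B\in\mathbb R^{q\times K}$ and $U\in\mathbb R^{N\times q}$ be standard, and let $\iota$ be uniform on $\{1,\dots,h\}$, all independent. For $\|a\|\le1$ and a $K\times K$ matrix $G$, put*

$$F:=x_\iota a'+Z(I-aa')^{1/2},\qquad X:=FGB'+U,\qquad\vartheta:=\sqrt{Nq}\,\|G\|^2.$$

*If $\vartheta\le c$ and $\vartheta^2N\|a\|^4\le c\log(2h)$, then $(x_1,\dots,x_h,X)$ is within $\beta$ in TV of a standard array.*

**Proof.** The matrix $F$ is standard. By Markov's inequality, the event

$$\mathcal E:=\{\|F\|\le t\sqrt N,\ \|B\|\le t\sqrt q,\ \|F'x_\iota\|\le t(N\|a\|+\sqrt N)\}$$

has probability at least $1-C_K/t^2$. Let $\mathcal L$ be the density, relative to the standard law $\mathbb P_0$, of the part of the law of the array that comes from $\mathcal E$. Let stars denote a second copy of $(\iota,Z,B)$, with the same $x_i$. The Gaussian likelihood ratio formula gives

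$$\mathbb E_0\mathcal L^2=\mathbb E\,1_{\mathcal E}1_{\mathcal E_*}\exp\mathrm{tr}(BG'F'F_*GB_*')\le\mathbb E\,1_{\mathcal E}\exp\Big(\frac{t^2\vartheta^2}{2N}\|F'F_*\|_F^2\Big).$$

For the inequality we dropped $1_{\mathcal E_*}$ and integrated over $B_*$.

Condition on $(\iota,\iota_*,x_\iota,Z,B)$, within $\mathcal E$. If $\iota_*\ne\iota$, then $F_*$ is standard, and $\|F'F_*\|_F^2$ is stochastically at most $t^2N\chi^2_{K^2}$. If $\iota_*=\iota$, it is stochastically at most $4t^2(N^2\|a\|^4+N)+2t^2N\chi^2_{K^2}$. Hence

$$\mathbb E_0\mathcal L^2\le(1-2t^4\vartheta^2)^{-K^2/2}\Big[1+\frac{\exp\{2t^4\vartheta^2(N\|a\|^4+1)\}-1}h\Big].$$

The exponential is at most $(2h)^{c'}$, where $c'\to0$ as $c\to0$. For $c'\le1$ we have $(2h)^{c'}-1\le2hc'$. So the bound tends to one as $c\to0$, uniformly in $h$. Finally,

$$2\,\mathrm{TV}\le\mathbb P(\mathcal E^c)+\{\mathbb E_0\mathcal L^2-1+2\mathbb P(\mathcal E^c)\}^{1/2}.$$

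Choose $t$ large and then $c$ small. **Q.E.D.**

**LEMMA B.2.** *For each $K$, $C_0$ and $\beta>0$ there is $c>0$ with the following property. Let $q\ge n\ge4K$ and $0<\theta\le c$. For independent standard $F,B,u,U$, let $\mathbb P_{a,G}$ be the law of*

$$x_0=Fa+(1-\|a\|^2)^{1/2}u\in\mathbb R^n,\qquad X_0=FGB'+U\in\mathbb R^{n\times q}.$$

*Suppose two pairs $(a,G)$ both satisfy*

$$\sqrt{nq}\,\|G\|^2\le C_0\theta,\qquad\|a\|^2\le c\min(1,n^{-1/2}\theta^{-2K}),$$

*and have the same values of $a'(GG')^ka$ for $k=1,\dots,2K-1$. Then their laws are within $\beta$ in TV.*

**Proof.** *Step 1: a recursion.* Put $N_0:=n$, $N_1:=q$ and $N_{l+2}:=N_l-1$. Let $O(x)$ be a measurable orthonormal basis of $x^\perp$. Define

$$x_{l+1}:=X_l'x_l/\|x_l\|,\qquad X_{l+1}:=X_l'O(x_l).$$

Since $X_l'=x_{l+1}x_l'/\|x_l\|+X_{l+1}O(x_l)'$, the data are a fixed function of $(x_0,\dots,x_{2K-1},X_{2K-1})$.

We claim that, given the earlier $x_i$ and the auxiliary vectors $z_i$ defined below,

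$$x_l=Fa_l+(v_l-\|a_l\|^2)^{1/2}u\in\mathbb R^{N_l},\qquad X_l=FG_lB'+U\in\mathbb R^{N_l\times N_{l+1}},$$

for some independent standard $F,B,u,U$. This holds at $l=0$ with $(a_0,G_0,v_0)=(a,G,1)$.

Suppose it holds at $l$. Given $x_l$, we have $F=x_la_l'/v_l+ZM_l$, where $Z$ is standard and $M_l:=(I-a_la_l'/v_l)^{1/2}$. Put $z_l:=Z'x_l/\|x_l\|$. Given $(x_l,z_l)$, the arrays $B$, $O(x_l)'Z$, $U'x_l/\|x_l\|$ and $U'O(x_l)$ are independent and standard. So the claim holds at $l+1$, with $B$ in the role of $F$ and

$$a_{l+1}=G_l'\big(\|x_l\|a_l/v_l+M_lz_l\big),\qquad G_{l+1}=G_l'M_l,\qquad v_{l+1}=1+\|a_{l+1}\|^2.\tag{B.1}$$

*Step 2: its deterministic version.* Define $\bar a_l,\bar G_l,\bar v_l$ by (B.1), with $\|x_l\|$ replaced by $(N_l\bar v_l)^{1/2}$ and $z_l$ by zero. With $T_l:=\bar G_l\bar G_l'$ and $k\ge0$,

$$\bar a_{l+1}'T_{l+1}^k\bar a_{l+1}=\frac{N_l}{\bar v_l}\,\bar a_l'T_l\big[(I-\bar a_l\bar a_l'/\bar v_l)T_l\big]^k\bar a_l.$$

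The right side is a function of $\bar v_l$ and of $\bar a_l'T_l^i\bar a_l$ for $1\le i\le k+1$. By induction, $\bar v_0,\dots,\bar v_{2K-1}$ are the same for both pairs.

*Step 3: fluctuations.* For large $t$, with probability as close to one as we wish,

$$\big|\|x_l\|/\sqrt{v_l}-\sqrt{N_l}\big|\le t\quad\text{and}\quad\|z_l\|\le t\qquad\text{for all } l\le2K-2.$$

Put $\nu_l:=(n/N_l)^{1/4}\lesssim1$. We have $\|G_l\|,\|\bar G_l\|\le\|G\|$ and $\|G\|\sqrt{N_l}\,\nu_l\lesssim\sqrt\theta\,\nu_{l+1}$. On this event, induction gives

$$\|\bar a_l\|\lesssim\|a\|\theta^{l/2}\nu_l,\qquad\|a_l-\bar a_l\|\lesssim\nu_l\sqrt{\theta/n},\qquad\|G_l-\bar G_l\|\lesssim\|G\|/\sqrt n.\tag{B.2}$$

Indeed, the two recursions agree at $l=0$. For $l\ge1$, both $a_l/\sqrt{v_l}$ and $M_l=(I+a_la_l')^{-1/2}$ are Lipschitz in $a_l$ on bounded sets. This propagates the last bound in (B.2), and gives

$$\|a_{l+1}-\bar a_{l+1}\|\lesssim\|G\|+\|G\|\sqrt{N_l}\,\nu_l/\sqrt n\lesssim\nu_{l+1}\sqrt{\theta/n}.$$

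Here we used $\sqrt{N_l}\,\nu_l/\sqrt n=1/\nu_l\gtrsim1$.

*Step 4: comparison.* By (B.2), $\sqrt{N_l}\,|v_l-\bar v_l|\lesssim\sqrt\theta$. Pinsker's inequality puts the conditional law $N(0,v_lI)$ of $x_l$ within $O(\sqrt\theta)$ of $N(0,\bar v_lI)$.

At $l=2K-1$, (B.2) also gives

$$\theta\sqrt{N_l}\,\|a_l\|^2\lesssim\sqrt n\,\|a\|^2\theta^{2K}+\theta^2\lesssim c.$$

Lemma B.1 with $h=1$ now shows that $(x_l/\sqrt{v_l},X_l)$ is conditionally close to a standard array.

Couple these conditional laws one after another. For large $t$ and then small $c$, the law of $(x_0,\dots,x_{2K-1},X_{2K-1})$ is within $\beta/2$ of that of independent $N(0,\bar v_lI)$ vectors and an independent standard matrix. By Step 2, this last law is the same for both pairs. **Q.E.D.**

**Proof of Theorem 3.** Each construction below draws a uniform label from a finite set, and then a model given the label. An estimate with $L_1$ below a small multiple of the stated rate determines the label. We show that every rule misses the label with probability at least $1/4$.

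For two labels it suffices that $\mathrm{TV}\le1/2$. For $M$ labels we use Fano's inequality: if all divergences from a common law are at most $k$, the success probability is at most $(k+\log2)/\log M$.

*Step 1: part (i).* For each $k\le K$, give $\lceil2\xi/\rho\rceil$ outcomes the loading $\sqrt\rho\,e_k$. This ensures Assumption 3 and leaves $d\ge p/2$ free outcomes. Error variances are one unless stated otherwise.

First give the free outcomes zero loadings, and raise the variance of one of them by $c_1\varepsilon$. These $d$ models are separated by a multiple of $\varepsilon$. Their divergences from the baseline are $O(c_1^2\log p)$. For small $c_1$, Fano's inequality gives the rate $\varepsilon$.

Next give free outcome $i$ the loading $\omega_ibe_1$, where $\omega_i=\pm1$ and $b^2:=c_1\min(\xi/p,1/n)$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides $2^{d/8}$ sign vectors at mutual Hamming distance at least $d/8$. For an outcome $j$ with loading $\sqrt\rho\,e_1$,

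$$\Theta_{ji}=-\frac{\sqrt\rho\,\omega_ib}{1+\rho\lceil2\xi/\rho\rceil+db^2}.$$

So row $j$ is separated by a multiple of $\sqrt{\rho d}\,b/\xi\asymp\sqrt\rho\,\phi$. Even with $F$ revealed, the divergences are at most $2ndb^2\le2c_1d$. Fano's inequality proves (i).

*Step 2: setup for (ii) with $s=1$.* Put $\theta:=\xi/\gamma$. If $\theta$ exceeds a small constant, then $\psi(2K)\lesssim\varepsilon+\phi$. If $\theta\le1$ and $\xi<4^K$, then $\phi\gtrsim1$. Part (i) covers both cases. So assume that $\theta$ is small and $\xi\ge4^K$. In particular $p\ge2n$ and $\xi\le\sqrt p$.

Let $q\ge p/2$ outcomes follow $X=FGB'+U$, where $B$ is standard and

$$(4\xi/q)I\preceq GG'\preceq(8K\xi/q)I.$$

Then $\sqrt{nq}\,\|G\|^2\lesssim\theta$. One further outcome $\iota$ has loading $a$, with $\|a\|^2\le1/2$, and error variance $1-\|a\|^2$. Any other outcomes are pure noise with variance one.

With probability tending to one as $p\to\infty$, $B'B\succeq(q/2)I$ and all rows of $BG'$ have norm at most one. Conditioning the prior on this event changes the law of the data by an arbitrarily small amount in TV. The model then belongs to $\mathcal P(K,1,\xi)$, and

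$$\frac1{\Theta_{\iota\iota}}=1-\|a\|^2+a'(I+GB'BG')^{-1}a\in\Big[1-\|a\|^2,\ 1-\|a\|^2+\frac{\|a\|^2}{2\xi}\Big].\tag{B.3}$$

*Step 3: the term $\varepsilon\gamma/\xi$.* Take $h=\lfloor p/2\rfloor$, $q=p-h$ and $G=(4\xi/q)^{1/2}I$. Let $\iota$ be uniform on the first $h$ outcomes. Under label 0 take $a=0$. Under label 1 take $\|a\|^2=\delta:=c_1\min(1,\varepsilon/\theta)$.

Since $\theta^2n\delta^2\le c_1^2\log p$, Lemma B.1 makes both laws close to standard. The quantity $\max_{i\le h}\Theta_{ii}$ is one under label 0. By (B.3) it is at least $1+\delta/2$ under label 1. This gives the rate $\min(1,\varepsilon\gamma/\xi)$.

*Step 4: the last term.* Take $q=p-1$, $\iota=1$ and $\delta:=c_1\min(1,n^{-1/2}\theta^{-2K})$. Index the $K$ factors by the odd $i\in\{1,\dots,2K\}$ under label 0, and by the even ones under label 1. Let $G$ be diagonal, with

$$G_{ii}^2=4\xi i/q,\qquad a_i^2=\delta\binom{2K}i.$$

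We have $\sum_{i=0}^{2K}(-1)^i\binom{2K}ii^k=0$ for $0\le k\le2K-1$. Hence $a'(GG')^ka$ agrees under the two labels for $1\le k\le2K-1$, while the values of $\|a\|^2$ differ by $\delta$. Lemma B.2 makes the two laws close.

Since $\|a\|^2\le4^K\delta/2$ and $\xi\ge4^K$, the intervals in (B.3) are separated by at least $3\delta/4$. They lie in $[1/2,1]$, so the values of $\Theta_{11}$ are separated by at least as much. Steps 1–4 prove (ii) for $s=1$.

*Step 5: general $s$.* Divide the outcomes into $s+1$ nearly equal groups, with disjoint sets of factors. In each of the first $s$ groups, use an independent copy of the hardest construction above with $\lfloor K/s\rfloor$ factors. Put any remaining factors in the last group, with the fixed loadings of Step 1. The model lies in $\mathcal P(K,1,\xi)$, and $\Theta$ is block diagonal.

Given the data, the $s$ labels are independent. Let $\pi_i$ be the smallest posterior error probability for label $i$. The $\pi_i$ are independent, and $\mathbb E\pi_i\ge1/4$. Any rule therefore misses all $s$ labels with probability at least $\mathbb E\prod_i\pi_i\ge4^{-s}$. Apply this to the rule that decodes each label from the corresponding block of $\hat\Theta$. On that event, each of the $s$ groups contains a row with error at least $c\,\psi(2\lfloor K/s\rfloor)$. **Q.E.D.**

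## REFERENCES

ANATOLYEV, S. AND A. MIKUSHEVA (2022): "Factor models with many assets: strong factors, weak factors, and the two-pass procedure," *Journal of Econometrics*, 229.

ANDERSON, T. W. AND H. RUBIN (1956): "Statistical inference in factor analysis," *Proceedings of the Third Berkeley Symposium*, 5.

AWERBUCH, B. AND R. KLEINBERG (2008): "Online linear optimization and adaptive routing," *Journal of Computer and System Sciences*, 74.

BING, X., F. BUNEA, S. STRIMAS-MACKEY, AND M. WEGKAMP (2021): "Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond," *Journal of Machine Learning Research*, 22.

CAI, C., G. LI, Y. CHI, H. V. POOR, AND Y. CHEN (2021): "Subspace estimation from unbalanced and incomplete data matrices," *Annals of Statistics*, 49.

CANER, M., A. CAPPONI, M. DANIELE, AND M. STOJNIC (2026): "A non-asymptotic class of dense precision matrix estimators: complexity, signal, and double descent," arXiv:2507.04663.

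CANER, M., A. CAPPONI, M. STOJNIC, AND H. DINH: "General linear class of high dimensional estimators for precision matrix estimation," manuscript.

DUMITRIU, I. AND A. EDELMAN (2002): "Matrix models for beta ensembles," *Journal of Mathematical Physics*, 43.

FAN, J., Y. LIAO, AND M. MINCHEVA (2013): "Large covariance estimation by thresholding principal orthogonal complements," *Journal of the Royal Statistical Society B*, 75.

FAN, J., Y. YAN, AND Y. ZHENG (2024): "When can weak latent factors be statistically inferred?" arXiv:2407.03616.

HELLAND, I. S. (1988): "On the structure of partial least squares regression," *Communications in Statistics: Simulation and Computation*, 17.

JAKOBSEN, M. E. AND J. PETERS (2022): "Distributional robustness of K-class estimators and the PULSE," *Econometrics Journal*, 25.

KONG, W. AND G. VALIANT (2018): "Estimating learnability in the sublinear data regime," *Advances in Neural Information Processing Systems*, 31.

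LEEB, W. AND E. ROMANOV (2021): "Optimal spectral shrinkage and PCA with heteroscedastic noise," *IEEE Transactions on Information Theory*, 67.

MADANSKY, A. (1964): "Instrumental variables in factor analysis," *Psychometrika*, 29.

PERRY, A., A. S. WEIN, A. S. BANDEIRA, AND A. MOITRA (2018): "Optimality and sub-optimality of PCA I: spiked random matrix models," *Annals of Statistics*, 46.

TIPPING, M. E. AND C. M. BISHOP (1999): "Probabilistic principal component analysis," *Journal of the Royal Statistical Society B*, 61.

TROPP, J. A. (2012): "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 12.

TSYBAKOV, A. B. (2009): *Introduction to Nonparametric Estimation*, Springer.

VERSHYNIN, R. (2018): *High-Dimensional Probability*, Cambridge University Press.

WU, Y. AND P. YANG (2020): "Optimal estimation of Gaussian mixtures via denoised method of moments," *Annals of Statistics*, 48.

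ZHANG, A. R., T. T. CAI, AND Y. WU (2022): "Heteroskedastic PCA: algorithm, optimality, and applications," *Annals of Statistics*, 50.

ZHANG, Y., M. BARIGOZZI, AND H. CHO (2026): "Simultaneous inference for high-dimensional factor models," arXiv:2612.33966.

ZHU, Y. (2019): "How well can we learn large factor models without assuming strong factors?" arXiv:1910.10382.
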